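\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Exchangeable optimal transportation via the Cauchy criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kolesnikov and Zaev solved the exchangeable Monge problem on $\R^\infty$ in
the case when the finite-dimensional optimal mappings are uniformly Lipschitz.
We give a short proof of their theorem that needs no compactness. The optimal
costs per coordinate increase with the dimension, and their increments control
the distances between the mappings, so the mappings form a Cauchy sequence.
The same argument gives uniqueness and an error bound. We also prove directly
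that uniformly log-concave exchangeable sequences are i.i.d., and show that the
whole sequence of optimal mappings converges almost everywhere.
\end{abstract}

\maketitle

\section{Introduction}

Let $S_n$ act on $\R^n$ and on $\R^\infty$ by permuting the first $n$
coordinates, and on pairs of points by $g(x,y)=(gx,gy)$. A Borel probability
measure on $\R^\infty$ or $\R^\infty\times\R^\infty$ is called exchangeable if
every $S_n$ preserves it. A mapping of $\R^\infty$ into itself is called
exchangeable if it commutes with every $S_n$. We fix exchangeable measures
$\mu,\nu$ on $\R^\infty$ with
\begin{equation}\label{moments}
\int x_1^2\,d\mu<\infty,\qquad \int y_1^2\,d\nu<\infty,
\end{equation}
and write $\mu_n,\nu_n$ for the laws of their first $n$ coordinates. The
Euclidean norm is denoted by $|\cdot|$. A plan for two measures is a measure on
the product space having them as marginals.

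The following problems were studied by Kolesnikov and Zaev \cite{KZ}; see also
\cite{KZ0}.

\begin{problem}\label{kant}{\bf (Kantorovich).}
Minimize the cost $C(\pi)=\int(x_1-y_1)^2\,d\pi$ over the exchangeable plans
$\pi$ for $\mu,\nu$.
\end{problem}

\begin{problem}\label{monge}{\bf (Monge).}
Find an exchangeable Borel mapping $T$ such that the law $\pi_T$ of $(x,T(x))$
under $\mu$ solves Problem \ref{kant}.
\end{problem}

The main theorem of \cite{KZ} (Theorem 3.2 there) says that Problem \ref{monge}
is solvable if the optimal mappings $T_n$ of $\mu_n$ onto $\nu_n$ have a common
Lipschitz constant. Its proof extracts a weak limit of the optimal plans and
checks that this limit is optimal. It then extracts weak $L^2$ limits of the
coordinates of $T_n$, and upgrades them to strong limits by a double passage to
the limit in a duality gap. Other existence results, for transportation between
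laws of random measures, rest instead on regularity of the source; see
\cite[Section 2]{KZ}, \cite{EP}, \cite{BPS}.

Our observation is that neither weak limit is needed. If $c_n$ is the optimal
cost per coordinate in dimension $n$, then the first coordinates of $T_m$ and
$T_n$, $m\ge n$, are at squared $L^2(\mu)$-distance at most a constant times
$c_m-c_n$. This one inequality forces the bounded sequence $c_n$ to be monotone,
hence convergent, and so the mappings converge too. The finite-dimensional
estimate behind it is known. It appears in Gigli \cite[Proposition 3.3]{Gigli},
where the argument is credited to Ambrosio, and for plans in Li and Nochetto
\cite[Proposition 3.1]{LN}. The same convexity estimate is a step of the proof
in \cite{KZ}. We include its proof.

Section 2 contains the complete proof of the main theorem. In Section 3 we
obtain its corollary on log-concave measures \cite[Theorem 3.6]{KZ} without
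transportation, the Caffarelli contraction theorem or the de Finetti theorem.
Section 4 is a supplement. Almost everywhere convergence of $T_n$ is announced
in the introduction of \cite{KZ}, but the argument given there yields it along
a subsequence, and we establish it for the whole sequence.

\section{Finite-dimensional approximations}

As in \cite{KZ}, the optimal mapping of $\mu_n$ onto $\nu_n$ is
$T_n=\nabla\Phi_n$, where $\Phi_n$ is a differentiable convex function on
$\R^n$, and we work under the following hypothesis.

\medskip
{\bf Assumption A.} For some $K>0$, all $n$ and all $x,h\in\R^n$,
$$
\Phi_n(x+h)\le\Phi_n(x)+\langle T_n(x),h\rangle+K|h|^2 .
$$

This holds whenever all the $T_n$ are $2K$-Lipschitz. Functions on $\R^n$ will
also be viewed as functions on $\R^\infty$.

\begin{lemma}\label{stab}{\bf (\cite{Gigli}, \cite{LN}).}
Every plan $\rho$ for $\mu_n,\nu_n$ satisfies
\begin{equation}\label{stability}
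\int|y-T_n(x)|^2\,d\rho\le
2K\Bigl(\int|x-y|^2\,d\rho-\int|x-T_n(x)|^2\,d\mu_n\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(y)=\sup_z(\langle z,y\rangle-\Phi_n(z))$. By convexity,
$\Psi(T_n(x))=\langle x,T_n(x)\rangle-\Phi_n(x)$. Since $|\Phi_n|$ grows at most
quadratically, \eqref{moments} shows that $\Psi\in L^1(\nu_n)$. Taking
$z=x+(y-T_n(x))/(2K)$ in the supremum and using {\bf A}, we get
\begin{equation}\label{pointwise}
\Psi(y)-\Psi(T_n(x))\ge\langle x,y-T_n(x)\rangle+\frac{|y-T_n(x)|^2}{4K}.
\end{equation}
Integrate against $\rho$. Both $y$ and $T_n(x)$ have law $\nu_n$, so the
left-hand side integrates to zero. For the same reason, the bracket in
\eqref{stability} equals $-2\int\langle x,y-T_n(x)\rangle\,d\rho$.
\end{proof}

For $g\in S_n$, the mapping $g^{-1}T_ng=\nabla(\Phi_n\circ g)$ sends $\mu_n$ to
$\nu_n$ at the same cost as $T_n$. By \eqref{stability} it equals $T_n$
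$\mu_n$-a.e. Thus averaging $\Phi_n$ over $S_n$, which preserves convexity and
{\bf A}, changes $T_n$ only on a null set. We may therefore assume that $T_n$
commutes with $S_n$ everywhere. Put
$$
c_n=\int(x_1-\partial_1\Phi_n)^2\,d\mu\le 2\int x_1^2\,d\mu+2\int y_1^2\,d\nu .
$$

\begin{theorem}\label{main}
Assume {\bf A} and \eqref{moments}. Then Problem \ref{monge} has a solution
$T=(T^1,T^2,\dots)$, and $\pi_T$ is the only solution of Problem \ref{kant}.
Moreover, $c_n$ increases to $c=C(\pi_T)$, and
\begin{equation}\label{error}
\int(T^i-\partial_i\Phi_n)^2\,d\mu\le 2K(c-c_n),\qquad i\le n.
\end{equation}
\end{theorem}

\begin{proof}
If the plan $\rho$ is $S_n$-invariant, then all $n$ coordinates contribute
equally to each integral in \eqref{stability}. Hence, for $i\le n$,
\begin{equation}\label{one}
\int(y_i-\partial_i\Phi_n(x))^2\,d\rho\le
2K\Bigl(\int(x_1-y_1)^2\,d\rho-c_n\Bigr).
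\end{equation}
For $m\ge n$, take as $\rho$ the joint law under $\mu$ of the first $n$
coordinates of $x$ and of $T_m(x)$. This gives
\begin{equation}\label{cauchy}
\int(\partial_i\Phi_m-\partial_i\Phi_n)^2\,d\mu\le 2K(c_m-c_n).
\end{equation}
So the bounded sequence $c_n$ is nondecreasing and has a limit $c$. By
\eqref{cauchy} again, $\partial_i\Phi_n$ is a Cauchy sequence in $L^2(\mu)$, and
its limit $T^i$ satisfies \eqref{error}.

To fix a version of $T$, choose $n_k\uparrow\infty$ with
$\sum_k(c-c_{n_k})<\infty$. By \eqref{error}, $\partial_i\Phi_{n_k}\to T^i$
$\mu$-a.e.\ for every $i$. Let $T^i(x)$ be $\lim_k\partial_i\Phi_{n_k}(x)$ where
this limit exists and is finite, and $0$ elsewhere. Each finite permutation
commutes with $T_n$ for all large $n$, so it commutes with $T$. For $n\ge l$
the vector $(\partial_1\Phi_n,\dots,\partial_l\Phi_n)$ has law $\nu_l$, so $T$
sends $\mu$ to $\nu$. Also $C(\pi_T)=c$, by convergence in $L^2(\mu)$.

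Finally, let $\pi$ be any exchangeable plan for $\mu,\nu$. Apply \eqref{one} to
its projection on $\R^n\times\R^n$ and let $n\to\infty$:
$$
\int(y_i-T^i(x))^2\,d\pi\le 2K\bigl(C(\pi)-c\bigr)\quad\text{for every } i.
$$
Thus $C(\pi)\ge c$, with equality only if $\pi=\pi_T$.
\end{proof}

\section{Log-concavity}

A probability measure on $\R^n$ is $\kappa$-uniformly log-concave if it has a
density $e^{-V}$ with respect to Lebesgue measure on some affine subspace, where
$V(x)-\frac\kappa2|x|^2$ is convex (the value $+\infty$ is allowed). We call a
measure $\nu$ on $\R^\infty$ uniformly log-concave if all the $\nu_n$ have this
property with one $\kappa>0$.

We use one classical result; see, for example, \cite{Gardner}.

\begin{theorem}{\bf (Pr\'ekopa--Leindler inequality).}
Let $f_0,f_1,f$ be nonnegative integrable functions on $\R^d$ with
$f_0(a)f_1(b)\le f(\frac{a+b}2)^2$ for all $a,b$. Then
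$\int f_0\int f_1\le(\int f)^2$.
\end{theorem}

The first half of the next proof is Maurey's way of deriving concentration from
this inequality \cite{Maurey}. The second half is the familiar principle that
concentration of empirical averages makes exchangeable variables independent;
see \cite{Sznitman}. Recent quantitative results of this kind, which do not
require exchangeability, are in \cite{AL}.

\begin{theorem}\label{iid}
If $\nu$ is exchangeable and uniformly log-concave, then it is the countable
power of the uniformly log-concave measure $\nu_1$.
\end{theorem}

\begin{proof}
Let $F$ be a $1$-Lipschitz function on $\R^N$, let $M$ be its median under
$\nu_N$, and let $e^{-V}$ be the density of $\nu_N$. For $r>0$ the sets
$A=\{F\le M\}$ and $B=\{F\ge M+r\}$ are at distance at least $r$. Since
$$
2V\Bigl(\frac{a+b}2\Bigr)\le V(a)+V(b)-\frac\kappa4|a-b|^2,
$$
the Pr\'ekopa--Leindler inequality applies, on the subspace carrying $\nu_N$, to
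$1_Ae^{-V}$, $1_Be^{-V}$ and $e^{-\kappa r^2/8}e^{-V}$. It gives
$\frac12\nu_N(B)\le e^{-\kappa r^2/4}$. The same holds for $-F$, so
$$
\int|F-M|\,d\nu\le4\int_0^\infty e^{-\kappa r^2/4}\,dr\le\frac8{\sqrt\kappa}.
$$

Now let $h$ be a bounded Borel function of $x_1,\dots,x_k$ with
$\int h\,d\nu=0$, and let $\varphi$ be a bounded $1$-Lipschitz function on $\R$.
The function $F=n^{-1/2}\sum_{i=k+1}^{k+n}\varphi(x_i)$ is $1$-Lipschitz, and by
exchangeability
$$
\sqrt n\,\Bigl|\int h\,\varphi(x_{k+1})\,d\nu\Bigr|
=\Bigl|\int h\,(F-M)\,d\nu\Bigr|\le\frac{8\sup|h|}{\sqrt\kappa}.
$$
As $n$ is arbitrary, $\int h\,\varphi(x_{k+1})\,d\nu=0$. Hence $x_{k+1}$ is
independent of $(x_1,\dots,x_k)$ for every $k$.
\end{proof}

\begin{remark}
Our definition is the property used in the proof of \cite[Theorem 3.6]{KZ}. The
definition stated in \cite{KZ} refers to images under linear functionals, and it
has to be read as including finite-dimensional projections. Indeed, one constant
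for all scalar functionals forces a Dirac measure, by scaling. One constant for
the scalar functionals of Euclidean norm one is too little, as the following
example shows.

Let $x_i=\xi_i/\sqrt t$, where the $\xi_i$ are independent standard Gaussian
variables and $t$ is independent of them, with density proportional to
$t^{-1/2}$ on $[1,\frac32]$. The $x_i$ are exchangeable and dependent, since
$\operatorname{Cov}(x_1^2,x_2^2)=\operatorname{Var}(1/t)>0$. For $|a|=1$, the
density of $\sum a_ix_i$ is proportional to $q(s)=\int_1^{3/2}e^{-ts^2/2}\,dt$.
Let $\tau$ have density proportional to $e^{-ts^2/2}$ on $[1,\frac32]$. Then
$\operatorname{Var}\tau\le\min(1/16,4/s^4)\le1/(2s^2)$, and so
$-(\log q)''(s)=\mathbb E\tau-s^2\operatorname{Var}\tau\ge\frac12$.
\end{remark}

\section{Convergence almost everywhere}

The previous sections do not depend on this one. Let $W_2$ be the quadratic
Kantorovich distance on the separable space $\mathcal P_2(\R)$ of probability
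measures with finite second moment, and let
$m^n_x=\frac1n\sum_{i\le n}\delta_{x_i}$. By the de Finetti theorem
\cite{Kallenberg}, $\mu$ is a mixture of countable powers. Convergence in $W_2$
amounts to weak convergence together with convergence of second moments
\cite[Theorem 7.12]{Villani}. So \eqref{moments} and the strong law of large
numbers give a Borel set $E$ of full $\mu$-measure such that, for $x\in E$, the
measures $m^n_x$ converge in $W_2$ to a measure $m_x$ whose support contains
$x_1$.

\begin{theorem}\label{ae}
Under the assumptions of Theorem \ref{main}, $\partial_i\Phi_n\to T^i$
$\mu$-a.e.\ for every $i$.
\end{theorem}

\begin{proof}
By symmetry it suffices to treat $u_n=\partial_1\Phi_n$. Put $L=2K$. Write
\eqref{pointwise} with $y=T_n(z)$ and add the same inequality with $x$ and $z$
interchanged. This shows that $T_n$ is $L$-Lipschitz. Comparing a point with its
image under the transposition of $i$ and $j$, we obtain
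\begin{equation}\label{swap}
|\partial_i\Phi_n(x)-\partial_j\Phi_n(x)|\le L|x_i-x_j|,\qquad i,j\le n.
\end{equation}

For $\mu$-a.e.\ $x\in E$, the pair $(x_1,m_x)$ lies in the support of its own
law on $\R\times\mathcal P_2(\R)$. Fix such an $x$ and $\varepsilon>0$. Then
$p=m_x((x_1-\varepsilon,x_1+\varepsilon))>0$, and the set
$$
B=\{z\in E:\ |z_1-x_1|<\varepsilon,\ W_2^2(m_x,m_z)<p\varepsilon^2\}
$$
has positive measure. We claim that
\begin{equation}\label{close}
\limsup_n|u_n(x)-u_n(z)|\le7L\varepsilon\qquad\text{for every } z\in B.
\end{equation}
The sets $I_n=\{i\le n:|x_i-x_1|<\varepsilon\}$ satisfy
$\liminf_n|I_n|/n\ge p$. Let $\sigma\in S_n$ match the first $n$ coordinates of
$x$ and $z$ in increasing order. For large $n$,
$$
\sum_{i\le n}(x_i-z_{\sigma(i)})^2=nW_2^2(m^n_x,m^n_z)\le\varepsilon^2|I_n|.
$$
Since $T_n$ is $L$-Lipschitz and commutes with $S_n$, it follows that
$$
\sum_{i\in I_n}\Bigl[(x_i-z_{\sigma(i)})^2+
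L^{-2}\bigl(\partial_i\Phi_n(x)-\partial_{\sigma(i)}\Phi_n(z)\bigr)^2\Bigr]
\le2\varepsilon^2|I_n|.
$$
So for some $i\in I_n$ and $j=\sigma(i)$ we have $|x_i-z_j|\le2\varepsilon$ and
$|\partial_i\Phi_n(x)-\partial_j\Phi_n(z)|\le2L\varepsilon$. Then
$|z_j-z_1|\le4\varepsilon$, and \eqref{swap}, applied at $x$ and at $z$, gives
$|u_n(x)-u_n(z)|\le L\varepsilon+2L\varepsilon+4L\varepsilon$. This proves
\eqref{close}.

Suppose that $|u_{n_k}(x)-u_{l_k}(x)|>15L\varepsilon$ for some
$n_k,l_k\to\infty$. By Theorem \ref{main}, $u_{n_k}-u_{l_k}\to0$ in $L^2(\mu)$.
Hence a subsequence tends to zero a.e., and in particular at some $z\in B$. This
contradicts \eqref{close}. As $\varepsilon$ is arbitrary, $u_n(x)$ converges.
The limit agrees a.e.\ with the $L^2$ limit $T^1$.
\end{proof}

\end{document}
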